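# A Necessary and Sufficient Condition for Learning at the I.I.D. Rate from $\mathcal C$-mixing Processes

Claude

*Autonomous unpublished manuscript*

**Abstract.** Hang and Steinwart showed that least squares regression from geometrically $\mathcal C$-mixing data is possible at the i.i.d. rate, up to an arbitrarily small loss in the exponent. We determine exactly how much mixing the i.i.d. rate needs. Let $\mathcal C$ be the space of $\alpha$-Hölder functions, $0<\alpha\le1$. Assume that the labels are bounded, the input density on $[0,1]^d$ is bounded away from zero and infinity, and the regression function lies in a ball of $B^t_{2,\infty}$. Then the expected excess risk can be made $O(n^{-2t/(2t+d)})$ for all processes with mixing rate $(d_k)$ if and only if $\sum_k d_k^{2d/(d+\alpha)}<\infty$. The one exception is $\alpha=d=1$, where the condition is $\sum_k\sqrt{d_k/k}<\infty$. If the series diverges, every learning method misses the rate on some fixed process. If it diverges logarithmically, we find the minimax risk up to constants. In the same setting we characterize the mixing rates for which Gaussian support vector machines keep their essentially optimal rate.

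## 1 Introduction

Learning rates for dependent data are usually obtained in two steps. One proves a concentration inequality in which the sample size is replaced by a smaller, effective one, and then repeats the i.i.d. analysis. This gives sufficient conditions on the dependence. It does not tell whether these conditions, or the resulting losses, are needed.

The $\mathcal C$-mixing processes of Maume-Deschamps [13] are an important case, since they include many dynamical systems that are not strongly mixing. For coefficients of order $\exp(-bk^\gamma)$, Hang and Steinwart [9] proved a Bernstein-type inequality with effective sample size $n/(\log n)^{2/\gamma}$. They deduced that support vector machines (SVMs) learn a regression function of smoothness $t$ in dimension $d$ at the rate $n^{-2t/(2t+d)+\xi}$, for every $\xi>0$. Blanchard and Zadorozhnyi [2] reached the effective size $n/(\log n)^{1/\gamma}$, also for vector-valued sums. For coefficients of order $k^{-b}$, the bounds in [2, 8, 11] lose a power of $n$. For example, [8, 11] use the effective size $n^{(b-2)/(b+1)}$ for $b>2$.

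Sufficient conditions for i.i.d. rates are known in neighbouring settings. For density estimation on the line, see [4, 5] under summability of coefficients defined by indicators of half-lines, and [12] under $\tau$-mixing. Deb and Mukherjee [3] showed that large function classes can tolerate non-summable $\beta$-mixing coefficients. Ziemann and Tu [20] treated regression with martingale difference noise. To our knowledge, no necessary and sufficient condition has been published for the i.i.d. regression rate under $\mathcal C$-mixing.

In this work we give one, for $\alpha$-Hölder test functions, bounded labels, and input densities on $[0,1]^d$ that are bounded above and below. For a mixing rate $(d_k)$ and $x\ge1$, put

$$
\Lambda(x):=\begin{cases}1+\sum_{k\le x}d_k^{2d/(d+\alpha)},&\alpha<d,\\[4pt] 1+\Big(\sum_{k\le x}\sqrt{d_k/k}\Big)^2,&\alpha=d=1.\end{cases}\tag{1}
$$

We show that the minimax risk $\mathcal M_n$ over a Besov ball satisfies

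$$
c\Big(\frac{\Lambda(n^\beta)}{n}\Big)^{\frac{2t}{2t+d}}\le\mathcal M_n\le C\Big(\frac{\Lambda(n)}{n}\Big)^{\frac{2t}{2t+d}}
$$

for all large $n$, where $\beta=\beta(t,d)>0$. So the i.i.d. rate holds exactly when $\Lambda$ is bounded, whatever the smoothness $t$. In particular, geometric mixing costs only a constant factor. For $\alpha<d$, summability of $(d_k)$ is more than is needed. For $\alpha=d=1$, it is not enough.

The exponent in (1) has a geometric meaning. To gather mass $m$ at one point, one has to empty a ball of radius about $m^{1/d}$. A Hölder function can detect this at the level $m^{1+\alpha/d}$. Hence the past can predict a cluster of mass at most about $d_k^{d/(d+\alpha)}$ at lag $k$. The upper bound has to control how such clusters interact across all time scales. The lower bound has to use all time scales in one process.

Section 2 fixes the notation. Section 3 states the variance inequality behind the upper bounds. Section 4 contains the results on learning, and Section 5 the proofs.

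## 2 $\mathcal C$-mixing processes

Let $X:=[0,1]^d$ and $Z:=X\times[-1,1]$, with distances measured in the maximum norm $|\cdot|$. Fix $\alpha\in(0,1]$. For $f:Z\to\mathbb R$ we write

$$
\|f\|_{\mathcal C}:=\|f\|_\infty+|f|_\alpha,\qquad |f|_\alpha:=\sup_{z\ne z'}\frac{|f(z)-f(z')|}{|z-z'|^\alpha}.
$$

We abbreviate $\int f\,d\nu$ by $\nu f$. For a finite vector, $\|\cdot\|_q$ is the unnormalized $\ell_q$-norm.

**Definition 2.1.** A *rate* is a nonincreasing sequence $(d_k)_{k\ge1}$ in $(0,1]$ that tends to zero. A stationary $Z$-valued process $Z_i=(X_i,Y_i)$ with marginal law $P$ is *$\mathcal C$-mixing with rate $(d_k)$* if

$$
\big|\mathbb E\big(f(Z_{i+k})\mid Z_0,\dots,Z_i\big)-Pf\big|\le d_k\|f\|_{\mathcal C}\quad\text{a.s.}\tag{2}
$$

for all $i\ge0$, $k\ge1$ and all $f$ with $\|f\|_{\mathcal C}<\infty$. It is *time-reversed $\mathcal C$-mixing* if the same bound holds for $\mathbb E(f(Z_i)\mid Z_{i+k},Z_{i+k+1},\dots)$.

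By $L_1$–$L_\infty$ duality this is the definition of [9], for the Hölder semi-norm. The smallest possible constants in (2) are nonincreasing and at most $1$, so our conventions on rates lose nothing. We refer to [9, 13] for examples.

Throughout, we put

$$
p:=1+\alpha/d\in(1,2],\qquad m_k:=d_k^{1/p}.
$$

Thus $\Lambda(x)=1+\sum_{k\le x}m_k^2$ if $p<2$, and $\Lambda(x)=1+(\sum_{k\le x}m_k/\sqrt k)^2$ if $p=2$. In both cases $1\le\Lambda(n)\le5n$.

## 3 A variance inequality

Let $1/h$ be a positive integer. For each node $a\in X\cap h\mathbb Z^d$, put $U_a:=\{x\in X:|x-a|\le h\}$. Every point belongs to at most $3^d$ of these sets.

**Theorem 3.1.** *Let $(Z_i)$ be (time-reversed) $\mathcal C$-mixing with rate $(d_k)$, and let $P_X$ have a density bounded by $\kappa$. For each node $a$, let $\psi_a:Z\to[-1,1]$ vanish outside $U_a\times[-1,1]$ and satisfy $|\psi_a|_\alpha\le h^{-\alpha}$. Then, for all $n\ge1$,*

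$$
\sum_a\operatorname{Var}\Big(\sum_{i=1}^n\psi_a(Z_i)\Big)\le C\,n\,\Lambda(n),
$$

*where $C$ depends only on $d$, $\alpha$ and $\kappa$.*

The bound does not depend on $h$, although the Hölder norms of the $\psi_a$ may blow up as $h\to0$. We compare it with two other approaches.

**Example 3.2.** For geometric rates, $\Lambda$ is bounded, and Theorem 3.1 has the same order as for i.i.d. data. Applying the Bernstein-type inequalities of [9] or [2] to each $\psi_a$ leaves a power of $\log n$.

**Example 3.3.** The projective condition of Maxwell and Woodroofe [14], see also Peligrad and Utev [16], controls variances through $L_2$-norms of conditional expectations. Together with Lemma 5.1 below, it gives a bound of order $n$ when $\sum_km_k/\sqrt k<\infty$. This is how we treat $p=2$. For $p<2$, Theorem 3.1 needs only the strictly weaker condition $\sum_km_k^2<\infty$. To reach it, we couple the dyadic recursion for the variance with a second recursion for a higher moment. The second recursion uses that conditional laws are positive measures.

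The results of the next section imply that a bound of order $n$ cannot hold in Theorem 3.1 for any rate with unbounded $\Lambda$.

## 4 Applications to statistical learning

### 4.1 The minimax risk

Let $f^*(x):=\mathbb E(Y_0\mid X_0=x)$. A learning method assigns to $Z_1,\dots,Z_n$ a function $f_n:X\to\mathbb R$ in a measurable way. Its excess least squares risk is

$$
\mathcal E(f_n):=\|f_n-f^*\|^2_{L_2(P_X)}.
$$

Fix $t>0$, $B>0$ and $\kappa\ge1$. Let $\mathfrak P$ be the set of all processes that are $\mathcal C$-mixing or time-reversed $\mathcal C$-mixing with rate $(d_k)$ and satisfy the following two conditions.

- $P_X$ has a Lebesgue density on $X$ with values in $[1/\kappa,\kappa]$.
- With $r:=\lfloor t\rfloor+1$, we have $\|\Delta^r_uf^*\|_{L_2}\le B|u|^t$ for all $u\in\mathbb R^d$.

Here $\Delta_u^r$ is the $r$-th difference with step $u$, and the norm is taken over $\{x:x,\,x+ru\in X\}$. The second condition describes a ball of $B^t_{2,\infty}$. As in [9], the noise $Y_i-f^*(X_i)$ may depend on the past. We put

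$$
\mathcal M_n:=\inf_{f_n}\sup_{\mathfrak P}\mathbb E\,\mathcal E(f_n).
$$

**Theorem 4.1.** *Let $\beta:=\min\{t,d\}/(4t+4d)$. There are $c,C,n_0>0$, depending only on $d,\alpha,t,B,\kappa$, such that for every rate and all $n\ge n_0$,*

$$
c\Big(\frac{\Lambda(n^\beta)}{n}\Big)^{\frac{2t}{2t+d}}\le\mathcal M_n\le C\Big(\frac{\Lambda(n)}{n}\Big)^{\frac{2t}{2t+d}}.
$$

*The upper bound is achieved by a clipped local polynomial estimator.*

If $\Lambda(x^2)=O(\Lambda(x))$, the two sides have the same order, and $n/\Lambda(n)$ is the exact effective sample size. For faster growing $\Lambda$ we do not claim that either side is sharp. The next theorem needs no such regularity.

**Theorem 4.2.** *For every rate, the following are equivalent.*

1. *$\Lambda$ is bounded, that is, the series in (1) converges.*
2. *$\mathcal M_n=O(n^{-2t/(2t+d)})$.*
3. *Some learning method satisfies $\mathbb E\,\mathcal E(f_n)=O(n^{-2t/(2t+d)})$ for each process in $\mathfrak P$, with a constant that may depend on the process.*

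The lower bounds in both theorems hold for each direction of time separately. They use processes with uniform $P_X$ whose labels $Y_i$ are i.i.d. random signs. These processes are stochastic, and we prove no lower bound for the subclass of deterministic orbits.

**Example 4.3.** Let $d_k=\big(k\log^s(ek)\big)^{-(d+\alpha)/(2d)}$ with $s\ge0$. Then $\mathcal M_n\asymp(\Lambda(n)/n)^{2t/(2t+d)}$. For $\alpha<d$,

$$
\Lambda(n)\asymp(\log n)^{1-s}\ \ (s<1),\qquad\log\log n\ \ (s=1),\qquad1\ \ (s>1).
$$

For $\alpha=d=1$,

$$
\Lambda(n)\asymp(\log n)^{2-s}\ \ (s<2),\qquad(\log\log n)^2\ \ (s=2),\qquad1\ \ (s>2).
$$

In the second case, the rates with $1<s\le2$ are summable and still exclude the i.i.d. rate.

### 4.2 Learning rates for SVMs

Let $H_\sigma$ be the reproducing kernel Hilbert space of the kernel $\exp(-\|x-x'\|_2^2/\sigma^2)$ on $\mathbb R^d$. Write $P_n$ for the empirical measure of $Z_1,\dots,Z_n$. The least squares SVM with regularization parameter $1/n$ is

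$$
f_{n,\sigma}:=\arg\min_{f\in H_\sigma}\ n^{-1}\|f\|_{H_\sigma}^2+P_n(y-f(x))^2.
$$

We write $f^{\rm cl}$ for a function $f$ clipped at $\pm1$.

**Theorem 4.4.** *For every $\xi>0$ there is a constant $C=C(d,\alpha,t,B,\kappa,\xi)$ such that, for all $n\ge1$ and $\sigma\in[n^{-1/d},1]$,*

$$
\sup_{\mathfrak P}\mathbb E\,\mathcal E(f^{\rm cl}_{n,\sigma})\le C\big(\sigma^{2t}+\Lambda(n)\,n^{\xi-1}\sigma^{-d}\big).
$$

This shows how far the mixing assumption of [9, Theorem 4.8] can be weakened on $\mathfrak P$.

**Corollary 4.5.** *If $\log\Lambda(n)=o(\log n)$, then the clipped SVM with $\sigma=n^{-1/(2t+d)}$ has expected excess risk $O(n^{-2t/(2t+d)+\xi})$, uniformly on $\mathfrak P$, for every $\xi>0$. Otherwise no learning method has this property.*

Unlike [9], we do not assume that $f^*$ is Lipschitz. For $t>1$, that assumption would not change the criteria, see Remark 5.6. On the other hand, we assume more about the input density. Its lower bound cannot simply be dropped.

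**Example 4.6.** Let $d_k=k^{-b}$ with $1<b<1+\alpha$, so that $\Lambda$ is bounded. If the input density is only required to be at most $2$, then the minimax risk is at least $c\,n^{-3b/(2b+1+\alpha)}$. For large $t$ this is polynomially slower than $n^{-2t/(2t+d)}$.

## 5 Proofs

The constants $c,C>0$ may change from line to line. They never depend on $n$, on a mesh size, or on the rate. We write $v:=h^d$.

### 5.1 Proofs of Section 3

**Lemma 5.1.** *Let $P$ and $(\psi_a)$ be as in Theorem 3.1. Let $\nu$ be a probability measure on $Z$ with $|\nu f-Pf|\le\delta\|f\|_{\mathcal C}$ for all $f$. Put*

$$
\nu_a:=\nu(U_a\times[-1,1]),\qquad u_a:=\nu\psi_a-P\psi_a,\qquad C_0:=2\cdot12^d\kappa.
$$

*Then*

$$
\sum_{a:\,\nu_a>C_0v}\nu_a^p\le C\delta,\qquad\|u\|_1\le C\delta v^{1-p},\qquad\|u\|_p^p\le C\delta.
$$

*Proof.* Call $a$ heavy if $\nu_a>C_0v$, and then put $r_a:=(\nu_a/C_0)^{1/d}\in(h,1)$. If there are heavy nodes, consider

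$$
f(x,y):=\max_{a\text{ heavy}}\big(r_a^\alpha-\operatorname{dist}(x,U_a)^\alpha\big)_+.
$$

We have $\|f\|_{\mathcal C}\le2$ and $\nu f\ge3^{-d}\sum_{\text{heavy}}\nu_ar_a^\alpha$. The $a$-th function in the maximum vanishes for $|x-a|>2r_a$. Therefore

$$
Pf\le\sum_{\text{heavy}}\kappa(4r_a)^dr_a^\alpha=\tfrac12\,3^{-d}\sum_{\text{heavy}}\nu_ar_a^\alpha.
$$

Hence $\sum_{\text{heavy}}\nu_ar_a^\alpha\le4\cdot3^d\delta$, which is the first claim.

For the second claim, test against $\sum_a\operatorname{sign}(u_a)\psi_a$. Its $\mathcal C$-norm is at most $Ch^{-\alpha}=Cv^{1-p}$.

Finally, $|u_a|\le\nu_a+2^d\kappa v$. This is at most $2\nu_a$ for heavy nodes and at most $2C_0v$ for the others. So

$$
\|u\|_p^p\le2^p\sum_{\text{heavy}}\nu_a^p+(2C_0v)^{p-1}\|u\|_1\le C\delta.\qquad\square
$$

*Proof of Theorem 3.1.* In the time-reversed case we read the sample backwards, so we may assume (2). Put $V_i:=(\psi_a(Z_i)-P\psi_a)_a$, $\Lambda:=\Lambda(n)$ and $J:=\lfloor\log_2n\rfloor$. Note that $\|V_i\|_1\le2\cdot3^d$. For $0\le j\le J$ and $T=2^j$, let

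$$
S:=\sum_{i=1}^TV_i,\qquad G_j:=T^{-1/2}\big(\mathbb E\|S\|_2^2\big)^{1/2},\qquad y_j:=T^{-1/2}\sum_{k\le T}m_k.
$$

It suffices to prove $\max_{j\le J}G_j\le C\sqrt\Lambda$. The theorem then follows from the binary expansion of $n$, stationarity and Minkowski's inequality.

**Conditional estimates.** For $j<J$ put $S':=\sum_{i=T+1}^{2T}V_i$, $\mathcal F:=\sigma(Z_1,\dots,Z_T)$ and $M:=\mathbb E(S'\mid\mathcal F)$. The unit ball of $\|\cdot\|_{\mathcal C}$ is separable in the supremum norm. So, almost surely, Lemma 5.1 applies with $\delta=d_k$ to the conditional law of $Z_{T+k}$ given $\mathcal F$. Summing over $k\le T$ gives, almost surely,

$$
\|M\|_p\le C\sqrt T\,y_j,\qquad\|M\|_1\le Cv^{1-p}\sum_{k\le T}d_k,\tag{3}
$$

and

$$
\mathbb E(|S'_a|\mid\mathcal F)\le CTv+w_a,\qquad\text{where } w_a\ge0\text{ and }\|w\|_p\le C\sqrt T\,y_j.\tag{4}
$$

Here $w_a$ is the sum of the conditional masses $\nu_a$ over those lags at which $a$ is heavy. Expanding $\mathbb E\|S+S'\|_2^2$, we obtain

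$$
G_{j+1}^2=G_j^2+T^{-1}\mathbb E\langle S,M\rangle,\tag{5}
$$

and hence

$$
G_{j+1}\le G_j+T^{-1/2}\operatorname{ess\,sup}\|M\|_2.\tag{6}
$$

**The case $p=2$.** By (3) and (6),

$$
\max_jG_j\le C+C\sum_{j<J}y_j\le C+C\sum_{k\le n}m_k/\sqrt k\le C\sqrt\Lambda.
$$

From now on let $p<2$.

**A higher moment.** Dyadic induction for higher moments is a standard tool, see for example [15]. Let $q:=\min\{3,1+d/\alpha\}$. Then $2<q\le3$, and the conjugate exponent of $q$ is at least $p$. Put

$$
F_j:=T^{-1/2}\big(\mathbb E\|S\|_q^q\big)^{1/q}.
$$

By (3), (5) and Hölder's inequality,

$$
G_{j+1}^2\le G_j^2+CF_jy_j.\tag{7}
$$

Fix $\epsilon>0$ with $2+3\epsilon<2^{q/2}$. For real $s,s'$ we have

$$
|s+s'|^q\le(1+\epsilon)\max\{|s|,|s'|\}^q+C\min\{|s|,|s'|\}^q\le(1+\epsilon)(|s|^q+|s'|^q)+Cs^2|s'|^{q-2}.
$$

We apply this to $S_a$ and $S_a'$. Since $q-2\le1$, Jensen's inequality and (4) give

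$$
\mathbb E\big(S_a^2|S_a'|^{q-2}\big)\le C(Tv)^{q-2}\,\mathbb ES_a^2+\mathbb E\big(S_a^2w_a^{q-2}\big).
$$

Young's inequality gives $CS_a^2w_a^{q-2}\le\epsilon|S_a|^q+C'w_a^q$. We sum over $a$, use $\|w\|_q\le\|w\|_p$, and divide by $T^{q/2}$. This yields

$$
2^{q/2}F_{j+1}^q\le(2+3\epsilon)F_j^q+Cy_j^q+C(v\sqrt T)^{q-2}G_j^2.
$$

With $\vartheta:=(2+3\epsilon)^{1/q}/\sqrt2<1$, it follows that

$$
F_{j+1}\le\vartheta F_j+Cy_j+C(v\sqrt T)^{1-2/q}G_j^{2/q}.\tag{8}
$$

**Short time scales.** By the Cauchy–Schwarz inequality, $y_j^2\le2\cdot2^{-j/2}\sum_{k\le2^j}\sqrt k\,m_k^2$. Hence

$$
\sum_{j\le J}y_j^2\le C\Lambda.\tag{9}
$$

Put $z_j:=v\sqrt{2^j/\Lambda}$. Let $J_0$ be the smallest $j\ge0$ with $z_j>1$, or $J$ if that is smaller. Let $G^*:=\max\{\sqrt\Lambda,G_0,\dots,G_{J_0}\}$.

For $j<J_0$, the last term in (8) is at most $Cz_j^{1-2/q}G^*$. These $z_j$ are at most $1$ and grow geometrically. Taking $\ell_2$-norms over $j<J_0$ in (8) and using (9), we get

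$$
(1-\vartheta)\Big(\sum_{j\le J_0}F_j^2\Big)^{1/2}\le F_0+C\sqrt\Lambda+CG^*\le CG^*.
$$

We now sum (7) and use (9) again. This gives $(G^*)^2\le C\sqrt\Lambda\,G^*$, that is, $G^*\le C\sqrt\Lambda$.

**Long time scales.** By monotonicity, $km_k^2\le\Lambda$ for $k\le n$, and so $d_k\le(\Lambda/k)^{p/2}$. For $J_0\le j<J$, inequality (6) and the second bound in (3) give

$$
G_{j+1}-G_j\le CT^{-1/2}v^{1-p}\Lambda^{p/2}T^{1-p/2}=C\sqrt\Lambda\,z_j^{1-p}.
$$

Here $z_j>1$ and $p>1$, so these bounds sum to at most $C\sqrt\Lambda$. $\square$

### 5.2 Proofs of Section 4: upper bounds

The functions $\chi_a(x):=\prod_{i=1}^d(1-|x_i-a_i|/h)_+$ sum to $1$ on $X$. For an integer $r\ge1$, put

$$
e_a:=\frac1v\sum_{l\in\{0,1\}}\ \sum_{\mathbf k}\Big|(P_n-P)\Big(\chi_a(x)\,y^l\Big(\frac{x-a}h\Big)^{\mathbf k}\Big)\Big|,
$$

where $\mathbf k$ runs over the multi-indices of order at most $2r$. Each integrand is bounded by $1$ and is $(C/h)$-Lipschitz. After division by a constant it therefore satisfies the assumptions of Theorem 3.1. Thus, on $\mathfrak P$,

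$$
\mathbb E\sum_ave_a^2\le\frac{C\Lambda(n)}{nv}.\tag{10}
$$

**Lemma 5.2.** *Consider a process in $\mathfrak P$, and let $M_0\ge1$. For every sample, every node $a$ and all polynomials $\pi,\pi_0$ of degree less than $r$ with $|\pi_0|\le M_0$ on $U_a$,*

$$
P\chi_a(\pi^{\rm cl}-f^*)^2\le8P_n\chi_a\big[(y-\pi)^2-(y-\pi_0)^2\big]+C\,P\chi_a(\pi_0-f^*)^2+Cve_a^2.
$$

*Here $C$ depends only on $d,r,\kappa,M_0$.*

*Proof.* Put $g:=\pi-\pi_0$, $A^2:=P\chi_ag^2$ and $A_0^2:=P\chi_a(\pi_0-f^*)^2$. Let

$$
\Gamma:=P_n\chi_a\big[(y-\pi)^2-(y-\pi_0)^2\big]=P_n\chi_a\big[g^2-2(y-\pi_0)g\big].
$$

Expand $g$ and $\pi_0$ in powers of $(x-a)/h$. All norms on polynomials of bounded degree are equivalent, and the input density is at least $1/\kappa$. So the coefficients of $g$ are bounded by $CA/\sqrt v$, and those of $\pi_0$ by $C$. Consequently, for a constant $C_1$,

$$
P_n\chi_ag^2\ge(1-C_1e_a)A^2,\qquad|P_n\chi_a(y-\pi_0)g|\le A\big(A_0+C_1\sqrt v\,e_a\big).
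$$

If $C_1e_a\le1/2$, then $\Gamma\ge A^2/4-4(A_0+C_1\sqrt v\,e_a)^2$. The left-hand side of the claim is at most $2A^2+2A_0^2$, so the claim follows.

If $C_1e_a>1/2$, the left-hand side is at most $4P\chi_a\le Cve_a^2$. Moreover,

$$
\Gamma\ge-(1+M_0)^2P_n\chi_a\ge-Cv(1+e_a)\ge-Cve_a^2,
$$

and the claim follows again. $\square$

*Proof of the upper bound in Theorem 4.1.* Let $r=\lfloor t\rfloor+1$. Let $\pi_a$ minimize $P_n\chi_a(y-\pi)^2$ over the polynomials of degree less than $r$. Among the minimizers, take the one with the smallest Euclidean coefficient norm. Put $f_n:=\sum_a\chi_a\pi_a^{\rm cl}$. By convexity,

$$
\mathcal E(f_n)\le\sum_aP\chi_a(\pi_a^{\rm cl}-f^*)^2.
$$

Let $\pi_{0,a}$ be the $L_2(U_a)$-projection of $f^*$ onto the same polynomials. Since $|f^*|\le1$, it is bounded on $U_a$ by a constant $M_0(d,r)$. Whitney's inequality, in its averaged form [6], states that

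$$
\|f^*-\pi_{0,a}\|_{L_2(U_a)}^2\le Ch^{-d}\int_{|u|\le2h}\int_{\{x:\,x,\,x+ru\in U_a\}}|\Delta_u^rf^*(x)|^2\,dx\,du.
$$

Summed over $a$, the right-hand side is at most $Ch^{2t}$. The empirical term in Lemma 5.2 is nonpositive by the choice of $\pi_a$. So (10) gives

$$
\mathbb E\,\mathcal E(f_n)\le C\Big(h^{2t}+\frac{\Lambda(n)}{nh^d}\Big).
$$

It remains to choose $1/h:=\lceil(n/\Lambda(n))^{1/(2t+d)}\rceil$. $\square$

*Proof of Theorem 4.4.* Stein's extension operator [17, Chapter VI] is bounded on $L_2$, $L_\infty$ and the Sobolev spaces. Moduli of smoothness are equivalent to $K$-functionals [10]. Hence $f^*$ has an extension to $\mathbb R^d$ whose norms in $L_2$, $L_\infty$ and $B^t_{2,\infty}$ are bounded uniformly on $\mathfrak P$. By [7, Section 2], there is then an $f_0\in H_\sigma$ with

$$
\|f_0\|_\infty\le C,\qquad\|f_0\|_{H_\sigma}^2\le C\sigma^{-d},\qquad\mathcal E(f_0)\le C\sigma^{2t}.
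$$

Both $f_0$ and $f:=f_{n,\sigma}$ have $H_\sigma$-norm at most $C\sqrt n$. By [18, Corollary 4.36], their derivatives of order $l\ge0$ are bounded by $C_l\sigma^{-l}\sqrt n$.

Take $1/h:=\lceil n^{\xi/d}/\sigma\rceil$ and $r:=\lceil3d/\xi\rceil$. On $U_a$, the functions $f$ and $f_0$ differ from their Taylor polynomials of degree $r-1$ at $a$ by at most $C(h/\sigma)^r\sqrt n\le Cn^{-5/2}$. Apply Lemma 5.2 to these polynomials. Replacing them by $f$ and $f_0$ changes each squared term by at most $C/n$. Summing over $a$ therefore gives

$$
\mathcal E(f^{\rm cl})\le8P_n\big[(y-f)^2-(y-f_0)^2\big]+C\mathcal E(f_0)+C\sum_ave_a^2+C/n.
$$

By the definition of $f$, the first term is at most $8\|f_0\|_{H_\sigma}^2/n$. Since $1/v\le2^dn^\xi\sigma^{-d}$, the theorem follows from (10). $\square$

### 5.3 Proofs of Section 4: lower bounds

We build processes in which hidden sites attract nearby inputs. Only the sites carry information about $f^*$, and they are renewed slowly. The construction takes place in the disjoint dyadic cubes

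$$
R_j:=[2^{-j},2^{1-j})^d,\qquad\rho_j:=\operatorname{vol}R_j=2^{-jd},\qquad j\ge1.
$$

A *schedule* consists of a set $\mathcal J\subset\{1,2,\dots\}$ and, for each $j\in\mathcal J$, an integer $T_j\ge1$ and finitely many powers $\mu_{j,1},\dots,\mu_{j,K_j}$ of $2^{-d}$. We require

$$
\max_k\mu_{j,k}\le\rho_j\le\sum_k\mu_{j,k}\qquad(j\in\mathcal J),\tag{11}
$$

$$
2\sum_{j\in\mathcal J}\ \sum_{k:\,kT_j>i}\mu_{j,k}^p\le d_i\qquad(i\ge1).\tag{12}
$$

The *weight* of a subset $\mathcal I\subset\mathcal J$ is $W(\mathcal I):=\sum_{j\in\mathcal I}\rho_j^2T_j$.

**Lemma 5.3.** *(i) For every integer $N\ge2^d$ there is a finite schedule with*

$$
T_j,K_j\le N,\qquad\mu_{j,k}\ge\frac1{4N},\qquad c\Lambda(N)\le W(\mathcal J)\le N.
$$

*(ii) If $\Lambda$ is unbounded, there is a schedule with $W(\mathcal J)=\infty$.*

*Proof.* The bound $W(\mathcal J)\le N$ follows from $T_j\le N$. The choice $\mathcal J=\{1\}$, $T_1=K_1=1$, $\mu_{1,1}=\rho_1$ is always a schedule, and its weight is $4^{-d}$. In (i) we may therefore assume that $\Lambda(N)$ exceeds any fixed constant.

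**The case $p<2$.** Let $T_j:=\#\{k:m_k\ge4\rho_j\}$ and $\mathcal J:=\{j:T_j\ge1\}$. Put $K_j:=1$ and $\mu_{j,1}:=\rho_j$. If $T_j>i$, then $\rho_j\le m_i/4$. So the left-hand side of (12) is at most $4(m_i/4)^p\le d_i$.

The largest $\rho_j$ with $\rho_j\le m_k/4$ is at least $2^{-d-2}m_k$. Hence

$$
W(\mathcal J)=\sum_k\ \sum_{j:\,\rho_j\le m_k/4}\rho_j^2\ge4^{-d-2}\sum_km_k^2,
$$

which proves (ii). For (i), count only $k\le N$ in $T_j$, and keep only those $j$ with $\rho_j\ge1/N$. The same computation gives $W(\mathcal J)\ge\sum_{k\le N}(4^{-d-2}m_k^2-N^{-2})$, which suffices.

**The case $p=2$.** Here $d=1$. Suppose that integers $T,K\ge1$ satisfy

$$
\sum_{l\le K}m_{lT}/\sqrt l\ge12.\tag{13}
$$

Put $s_l:=m_{lT}$ for $l\le K$, $s_{K+1}:=0$, and

$$
\zeta_k:=\frac12\sum_{l=k}^K\frac{s_l-s_{l+1}}{\sqrt l},\qquad k\le K.
$$

The vectors $(l^{-1/2}\mathbf 1_{k\le l})_k$ have Euclidean norm one. So Minkowski's inequality gives

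$$
\sum_{k\ge l}\zeta_k^2\le s_l^2/4=d_{lT}/4\qquad(l\le K).\tag{14}
$$

Summation by parts and (13) give

$$
\sum_k\zeta_k=\frac12\sum_{l\le K}s_l\big(\sqrt l-\sqrt{l-1}\big)\ge3.
$$

Delete the entries smaller than $1/K$, which form a final segment, and round the others down to powers of $2$. The new sequence, still called $(\zeta_k)$, lies in $[1/(2K),1]$, has sum at least $1$, and satisfies (14).

For any $j$, the choice $T_j:=T$, $\mu_{j,k}:=\rho_j\zeta_k$ satisfies (11). By (14) with $l=\lfloor i/T\rfloor+1$, it contributes at most $4^{-j}d_i/2$ to the left-hand side of (12). So any collection of such choices, for different $j$, is a schedule.

It remains to arrange (13). By monotonicity, for all $T$ and $N$,

$$
\Sigma_N:=\sum_{k\le N}\frac{m_k}{\sqrt k}\le\sqrt T\Big(2+\sum_{l\le N}\frac{m_{lT}}{\sqrt l}\Big).
$$

For (i), take $\mathcal J=\{1\}$, $K=N$ and $T=\lfloor(\Sigma_N/14)^2\rfloor$. Then $1\le T\le N$, (13) holds, and the weight is $T/4\ge c\Lambda(N)$. For (ii), use all $j\ge1$ with $T_j=4^j$. Since $\Sigma_N\to\infty$, (13) holds for each $j$ once $K$ is large enough. Each $j$ then has weight $1$. $\square$

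**The processes.** Fix a nonzero $\varphi\in C_c^\infty((0,1)^d)$ with $|\varphi|\le1$ and $\int\varphi=0$. For a cube $Q=x_Q+h[0,1)^d$, put $\varphi_Q(x):=\varphi((x-x_Q)/h)$.

Fix a schedule. For each $j\in\mathcal J$, choose $\eta_j\in(0,1/2]$ and a power of two $h_j$ with $h_j^d\le\min_k\mu_{j,k}$. Split $R_j$ into dyadic *cells* of side $h_j$. Let $\theta=(\theta_Q)$ assign a sign to every cell. The following ingredients are independent.

- For each $j$, an i.i.d. sequence of *sites* $(Q_{j,l},\omega_{j,l})_{l\in\mathbb Z}$. Here $Q_{j,l}$ is a uniformly chosen cell of $R_j$. Given $Q_{j,l}=Q$, the sign $\omega_{j,l}\in\{\pm1\}$ has mean $\eta_j\theta_Q$.
- For each $j$, an offset $O_j$ that is uniform on $\{0,\dots,T_j-1\}$.
- I.i.d. pairs $(\tilde X_i,Y_i)_{i\in\mathbb Z}$, uniform on $X\times\{\pm1\}$.

At time $i$, the site in $R_j$ with index $\lfloor(i+O_j)/T_j\rfloor-k+1$ has *rank* $k$, for $k=1,\dots,K_j$. Its *basin* is the dyadic cube of volume $\mu_{j,k}$ that contains its cell. By (11), this basin lies in $R_j$.

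If $\tilde X_i$ lies in no basin, put $X_i:=\tilde X_i$. Otherwise, among the sites whose basins contain $\tilde X_i$, the site $(Q,\omega)$ of smallest rank *captures* it. We then draw $X_i$, using fresh randomness, from the probability density

$$
h_j^{-d}\big(1+\omega Y_i\varphi_Q\big)\mathbf 1_Q.
$$

The process $Z_i=(X_i,Y_i)$ is stationary, because the offsets are uniform and the sites are i.i.d.

**Lemma 5.4.** *This process is $\mathcal C$-mixing with rate $(d_k)$. Its input distribution is uniform, and its regression function is*

$$
f_\theta=\sum_{j\in\mathcal J}\tau_j\eta_j\sum_{Q\subset R_j}\theta_Q\varphi_Q,\qquad\tau_j:=1-\prod_k\Big(1-\frac{\mu_{j,k}}{\rho_j}\Big)\in\Big[\frac12,1\Big].
$$

*Proof.* By (11), $\tau_j\ge1-1/e$. A fixed point of $R_j$ lies in the basin of rank $k$ with probability $\mu_{j,k}/\rho_j$, independently over $k$.

Condition on $Y_i=y$. Uncaptured points contribute the density $1-\tau_j$ on $R_j$. For a cell $Q\subset R_j$, the probability of capture by a site located in $Q$ is

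$$
\sum_k\frac{h_j^d}{\rho_j}\,\mu_{j,k}\prod_{l<k}\Big(1-\frac{\mu_{j,l}}{\rho_j}\Big)=h_j^d\tau_j.
$$

Given this event, the sign of the capturing site has mean $\eta_j\theta_Q$. So the density of $X_i$ given $Y_i=y$ is $1+yf_\theta$. This identifies $P_X$ and the regression function.

Now let $|f|_\alpha\le1$ and $i\ge1$. Let $\mathcal G$ be generated by all offsets, all sites of index at most $0$, and the pairs $(\tilde X_l,Y_l)$ and fresh randomness of the times $l\le0$. Then $(Z_l)_{l\le0}$ is $\mathcal G$-measurable. Write

$$
f(Z_i)=f(\tilde X_i,Y_i)+\sum_{j,k}D_{j,k},
$$

where $D_{j,k}:=f(Z_i)-f(\tilde X_i,Y_i)$ if the site of rank $k$ in $R_j$ captures $\tilde X_i$, and $D_{j,k}:=0$ otherwise. The first term is independent of $\mathcal G$.

The variable $D_{j,k}$ is a function of the sites of ranks $1,\dots,k$ in $R_j$ and of the randomness of time $i$. If $kT_j\le i$, all these sites have positive index. Then $\mathbb E(D_{j,k}\mid\mathcal G)$ is constant.

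In every case, $\tilde X_i$ falls into the basin with conditional probability $\mu_{j,k}$, and it is moved by at most $\mu_{j,k}^{1/d}$. The label is not changed. Hence $|\mathbb E(D_{j,k}\mid\mathcal G)|\le\mu_{j,k}^p$. By (12), we conclude that $|\mathbb E(f(Z_i)\mid\mathcal G)-Pf|\le d_i$. The tower property and stationarity now give (2). $\square$

Reversing time gives a time-reversed $\mathcal C$-mixing process. Everything below applies to it as well.

**Choice of the parameters.** Let $\mathcal I\subset\mathcal J$ be finite and nonempty, with weight $W$. Given $n$, let $h$ be the power of two with

$$
h\le(W/n)^{1/(2t+d)}<2h.
$$

We say that $n$ is *large for $\mathcal I$* if

$$
h^d\le\min_k\mu_{j,k},\qquad K_jT_j\le n,\qquad T_j\le nh^d\qquad(j\in\mathcal I).\tag{15}
$$

For fixed $\mathcal I$, this holds for all sufficiently large $n$. We then *tune $\mathcal I$ to $n$* by setting

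$$
h_j:=h,\qquad\eta_j:=\epsilon\Big(\frac{\rho_jT_j}{nh^d}\Big)^{1/2}\le\epsilon\qquad(j\in\mathcal I).
$$

Here $\epsilon\le1/5$ is a constant to be fixed in a moment. Let $f_{\theta,\mathcal I}$ be the part of $f_\theta$ with $j\in\mathcal I$. Its squared norm does not depend on $\theta$, and it satisfies

$$
E_{\mathcal I}:=\|f_{\theta,\mathcal I}\|_{L_2}^2=\|\varphi\|_{L_2}^2\sum_{j\in\mathcal I}\tau_j^2\eta_j^2\rho_j\asymp\frac{\epsilon^2W}{nh^d}\asymp\epsilon^2h^{2t}\asymp\epsilon^2\Big(\frac Wn\Big)^{\frac{2t}{2t+d}}.\tag{16}
$$

Let $r=\lfloor t\rfloor+1$. The derivatives of order $r$ of $f_{\theta,\mathcal I}$ have $L_2$-norm at most $C\epsilon h^{t-r}$. Therefore

$$
\|\Delta_u^rf_{\theta,\mathcal I}\|_{L_2}\le C\epsilon h^t\min\{1,(|u|/h)^r\}.
$$

Since $0<t<r$, the sum of the right-hand side over all powers of two $h$ is at most $C\epsilon|u|^t$. We fix $\epsilon$ so that this is at most $B|u|^t$.

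Thus the process lies in $\mathfrak P$ for every $\theta$, provided that $\mathcal J$ is partitioned into tuned finite sets with distinct meshes.

**Lemma 5.5.** *Let $\mathcal I$ be tuned to $n$, and let $f_n$ be any learning method. There is a measurable function $L_{\mathcal I}(\theta)\in[0,1]$ such that*

$$
\mathbb E_\theta\,\mathcal E(f_n)\ge L_{\mathcal I}(\theta)\,E_{\mathcal I},
$$

*and the mean of $L_{\mathcal I}$ over independent uniform signs $\theta$ is at least $1/4$.*

*Proof.* We follow Assouad's method, see [19, Chapter 2]. Let $Q\subset R_j$ be a cell with $j\in\mathcal I$. Let $\hat\theta_Q$ be the sign of $\int f_n\varphi_Q$, with ties broken in a fixed way. If $\hat\theta_Q\ne\theta_Q$, then $\int_Qf_nf_\theta\le0$, and so $\int_Q(f_n-f_\theta)^2\ge\int_Qf_\theta^2$. The inequality of the lemma therefore holds with

$$
L_{\mathcal I}(\theta):=E_{\mathcal I}^{-1}\sum_{j\in\mathcal I}\sum_{Q\subset R_j}\mathbb P_\theta(\hat\theta_Q\ne\theta_Q)\int_Qf_\theta^2.
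$$

Flipping $\theta_Q$ changes only the law of the sites in $R_j$. The sample uses only those with indices between $1-K_j$ and $\lceil n/T_j\rceil$. By (15), there are at most $3n/T_j$ of them. For each one, the Kullback–Leibler divergence caused by the flip is

$$
\frac{h^d}{\rho_j}\,\eta_j\log\frac{1+\eta_j}{1-\eta_j}\le\frac{3h^d\eta_j^2}{\rho_j}=\frac{3\epsilon^2T_j}n.
$$

So the two laws of the sample have divergence at most $9\epsilon^2\le1/2$. By Pinsker's inequality, their total variation distance is at most $1/2$. Hence the error probability of $\hat\theta_Q$, averaged over $\theta_Q$, is at least $1/4$. The weights $\int_Qf_\theta^2$ do not depend on $\theta$ and sum to $E_{\mathcal I}$, which completes the proof. $\square$

*Proof of the lower bound in Theorem 4.1.* Take the schedule of Lemma 5.3(i) with $N=\lfloor n^\beta\rfloor$, and let $\mathcal I=\mathcal J$. Since $c\le W\le N$, we have for $n\ge n_0$

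$$
h^d\le(N/n)^{\frac d{2t+d}}\le\frac1{4N},\qquad N^2\le n,\qquad nh^d\ge c\,n^{\frac{2t}{2t+d}}\ge N.
$$

So $n$ is large for $\mathcal J$. Tune $\mathcal J$ to $n$. By Lemma 5.5, every learning method has expected excess risk at least $E_{\mathcal J}/4$ for some $\theta$. Now use (16) and $W\ge c\Lambda(n^\beta)$. $\square$

*Proof of Theorem 4.2.* Theorem 4.1 shows that statements 1 and 2 are equivalent and that they imply statement 3. Suppose that $\Lambda$ is unbounded. We pass to a single process by the Fatou argument used for individual lower rates in [1].

Take the schedule of Lemma 5.3(ii). Partition $\mathcal J$ into finite sets $\mathcal I_1,\mathcal I_2,\dots$ with $W(\mathcal I_s)\to\infty$. Choose $n_1<n_2<\dots$ such that $n_s$ is large for $\mathcal I_s$ and the meshes decrease strictly. Tune $\mathcal I_s$ to $n_s$. All resulting processes lie in $\mathfrak P$.

Fix a learning method. The functions $L_{\mathcal I_s}$ take values in $[0,1]$. By Fatou's lemma, $\limsup_sL_{\mathcal I_s}$ has mean at least $1/4$. So there is one $\theta$ with $L_{\mathcal I_s}(\theta)\ge1/8$ for infinitely many $s$. Along these $s$, Lemma 5.5 and (16) give

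$$
n_s^{\frac{2t}{2t+d}}\,\mathbb E_\theta\,\mathcal E(f_{n_s})\ge c\,W(\mathcal I_s)^{\frac{2t}{2t+d}}\to\infty.
$$

So statement 3 fails. $\square$

*Proof of Corollary 4.5.* The first claim follows from Theorem 4.4. If the condition fails, there is a $\delta>0$ with $\Lambda(N)\ge N^\delta$ for infinitely many $N$. Apply the lower bound of Theorem 4.1 with $n=\lceil N^{1/\beta}\rceil$. $\square$

**Remark 5.6.** By (16), the Lipschitz constant of $f_{\theta,\mathcal I}$ is at most

$$
C\max_{j\in\mathcal I}\eta_j/h\le C\Big(\max_{j\in\mathcal I}T_j/W\Big)^{1/2}h^{t-1}.
$$

Let $t>1$. This bound is at most $1$ if we decrease $\beta$ and increase $n_0$ in the proof of Theorem 4.1, or increase the $n_s$ in the proof of Theorem 4.2. Theorem 4.2 and Corollary 4.5 therefore remain true when $f^*$ is also required to be $1$-Lipschitz.

*Proof of Example 4.6.* Put $\ell:=\frac14n^{-b/(2b+1+\alpha)}$ and $T:=\lceil n\ell^2\rceil$. Let a hidden sign $\omega$ be redrawn independently every $T$ steps, with a uniform offset. Under the two hypotheses, its mean is $\pm\epsilon\ell$, where $\epsilon\le1/5$. The $Y_i$ are i.i.d. uniform signs, independent of the hidden signs. Given all these variables, draw the $X_i$ independently from the density

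$$
\big(1+\omega Y_i(2x_1/\ell-1)\big)\mathbf 1_{\{x_1\le\ell\}}+2(1-\ell)\mathbf 1_{\{x_1\ge1/2\}}.
$$

The input density is at most $2$ and is the same under both hypotheses. The regression function equals $\pm\epsilon(2x_1-\ell)$ on $\{x_1\le\ell\}$ and $0$ on $\{x_1\ge1/2\}$. With a fixed smooth cutoff on $1/4\le x_1\le1/2$, it satisfies the Besov condition for small $\epsilon$.

The function $2x_1/\ell-1$ has mean zero across the strip $\{x_1\le\ell\}$. So the mixing coefficient is at most $2\ell^{1+\alpha}$ at lags $k<T$, and it vanishes at larger lags. For $k<T$ we have $k\le n\ell^2$, and hence $2\ell^{1+\alpha}\le k^{-b}$.

The sample involves at most $\ell^{-2}+2$ hidden signs. Its two laws therefore have divergence at most $9\epsilon^2$. As in Lemma 5.5, every method has expected excess risk at least $\frac14\|f^*\|_{L_2(P_X)}^2=\epsilon^2\ell^3/12$ under one of the hypotheses. $\square$
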